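# The Price of Jamming in Resilient Information Gathering with Submodular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of sensing robots agrees on how to move. An attacker then removes up to $\alpha$ of them and jams the rest, so that the survivors cannot re-plan. We determine, up to logarithmic factors, how much information this can cost. We assume that the objective is a non-decreasing submodular function of the set of trajectories, as mutual information is; that each robot has private randomness, such as sensor noise; and that the attacker knows the control laws but not the random outcomes. Some jammed policy always collects in expectation, under every attack, an $\Omega(\alpha^{-1/4}/\log^3\alpha)$ fraction of what the survivors could collect by re-planning optimally. For some submodular objectives, no policy guarantees more than an $O(\alpha^{-1/4}\log^{3/4}\alpha)$ fraction. Efficient computation has a different exponent. We give an algorithm, built on a single-robot planner, that guarantees an $\Omega(\alpha^{-1/3})$ fraction. No algorithm that accesses the objective through polynomially many evaluations improves this by more than a factor $O(\log^{1/3}\alpha)$. Finally, in a Kalman filtering example, every open-loop plan is a factor $\Omega(\sqrt\alpha)$ worse than the best jammed policy.

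## I. Introduction

Teams of mobile sensors are often sent where neither the robots nor their radios are safe:

- *Surveillance:* the observed party can disable vehicles and jam the channel between the others.
- *Disaster response:* a collapse can destroy several robots together with the relay that connects the team.
- *Remote monitoring:* vehicles can fail after deployment without their teammates learning of it.

Such a team loses the measurements of the removed robots. It also loses the chance to redistribute the work among the survivors. No planner can prevent the first loss. We call the second the *price of jamming*, and ask how small it can be made.

Schlotfeldt, Tzoumas, Thakur and Pappas [1] introduced the model in which this question arises. Up to $\alpha$ robots are removed at time zero, communication stops, and each survivor chooses its inputs from its own measurements. Their algorithm returns an open-loop plan, and their analysis compares it with a team that knows the attack. For submodular objectives of curvature $\kappa$, and with an exact attack-free planner, they guarantee the fraction $\max\{1-\kappa,1/(1+\alpha)\}$.

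Without attacks, open-loop plans are optimal for linear Gaussian models [2]. The model of [1], however, also admits local feedback. Feedback lets a robot base its route on noise that is generated after the attacker has acted. We show that this changes the attainable performance by a polynomial factor.

**Related work.** The approach of [1] has been extended to receding horizons [4], matroid constraints [5], target coverage [6] and connectivity constraints [7]. When the curvature is one and half of the team is attacked, these guarantees are $O(1/\alpha)$. They hold against an attacker who sees the selected trajectories, whereas our attacker sees only the control laws. Constant factors are known for selecting a subset of elements of which a small fraction is removed [8], [9]. Randomization has been used against adversarial sensing scenarios [10] and against communication loss [11].

The closest bound on the price itself is due to Fujii [12]. He considers $n$ players with correlated private types and submodular welfare, and shows that acting on one's own type alone costs a factor $\Theta(\sqrt n)$. By the minimax theorem, the price of jamming is this cost when a type only says whether the robot is present. We show that the exponent is then $1/4$.

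We borrow several ideas. Keeping many separate greedy solutions comes from [8], [9]. Summarizing one agent's options by a local greedy run comes from composable core-sets [13], [14]. Lemma 1 is a standard argument from utility games and correlation gaps [15], [16]. The outer layer of our unconditional lower bound adapts the matroids of Balcan and Harvey [17]. Our computational lower bound uses the hidden-set method of [18], [19].

**Contributions.** For the submodular objectives and the attacker specified in Section II, we prove the following.

- (*Price of jamming*) The worst-case price is $\alpha^{1/4}$ up to logarithmic factors, regardless of team size (Theorem 1).
- (*Algorithm*) With $O(\alpha^{2/3})$ calls per robot to an exact single-robot planner, the team comes within a factor $6\lceil\alpha^{1/3}\rceil+6$ of optimal re-planning, in expectation and under every attack (Theorem 2).
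- (*Optimality*) With polynomially many evaluations of the objective, the exponent $1/3$ cannot be improved (Theorem 3).
- (*Need for feedback*) Open-loop plans can lose a factor $\Omega(\sqrt\alpha)$ in multi-target tracking (Proposition 1).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. For a set function $f$, we write $f(\mathcal Y|\mathcal X)=f(\mathcal X\cup\mathcal Y)-f(\mathcal X)$, and omit the braces around singletons.

## II. Problem Statement

### A. Basic definitions

*a) Robots and plans:* Let $\mathcal V$ be the set of robots. Robot $i$ has a finite non-empty set $\mathcal U_i$ of admissible control sequences, which we call *trajectories*. These sets are disjoint, and $\mathcal U$ is their union. A *plan* $u$ for a set of robots assigns a trajectory $u_i\in\mathcal U_i$ to each of them. We write $u_{\mathcal S}=\{u_i:i\in\mathcal S\}$.

*b) Objective:* We make the following assumption throughout.

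**Assumption 1.** *The objective $J:2^{\mathcal U}\to\mathbb R$ satisfies $J(\emptyset)=0$, and is non-decreasing and submodular. That is, $J(e|\mathcal X)\ge J(e|\mathcal Y)\ge0$ for all $e\in\mathcal U$ and $\mathcal X\subseteq\mathcal Y$.*

A set may contain several trajectories of one robot, which we think of as flown by copies of that robot. Assumption 1 is therefore stronger than submodularity in the active robot set, which is the assumption in [1].

It holds for the mutual information between the target's path and the measurements, when sensor noises are independent [20]. It also holds for the number of targets covered. It can fail for the trace or log-determinant of the filter covariance [21], and we make no claim when it does.

*c) Policies:* A *policy* is a random plan $u$ for $\mathcal V$ whose distribution does not depend on the attack. It is *independent* if the $u_i$ are independent, and *open-loop* if it is deterministic.

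The local feedback laws allowed in [1] induce a policy, because a robot's measurements do not depend on which teammates remain. Conversely, an independent policy can be executed by local feedback if each robot has a private coin, for example a sensor channel that carries only noise. Our positive results use independent policies. Our lower bounds in Theorems 1 and 3 hold for all policies.

*d) Attacks:* The attacker knows the distribution of $u$, but not its realization, and removes a set $\mathcal A\subseteq\mathcal V$ with $|\mathcal A|\le\alpha$. The team's value is then $\mathbb E J(u_{\mathcal V\setminus\mathcal A})$.

### B. Resilient information gathering without re-planning

Let $\mathrm{OPT}(\mathcal S)$ be the largest value of a plan for $\mathcal S$. Survivors $\mathcal S$ could collect this value if they learned the attack and re-planned jointly.

**Problem 1.** *For as small a factor $\gamma$ as possible, find a policy $u$ such that*
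$$\mathbb E J(u_{\mathcal V\setminus\mathcal A})\ \ge\ \mathrm{OPT}(\mathcal V\setminus\mathcal A)/\gamma\qquad\text{for all }|\mathcal A|\le\alpha. \tag{1}$$

The *price of jamming* is the supremum, over instances, of the smallest feasible $\gamma$. We also define
$$J^\star=\max_{\text{policies }u}\ \min_{|\mathcal A|\le\alpha}\mathbb E J(u_{\mathcal V\setminus\mathcal A}),\qquad J^\circ=\min_{|\mathcal A|\le\alpha}\mathrm{OPT}(\mathcal V\setminus\mathcal A).$$
The first quantity is the max-min objective of [1], taken in expectation over policies. The second is the upper bound used in the analysis of [1]. Since $J^\star\le J^\circ$, a policy that satisfies (1) is also a $\gamma$-approximation for the max-min problem.

## III. Algorithm for Information Gathering under Jamming

### A. Scalable algorithm for Problem 1

We use the same subroutine as coordinate descent [3]. Given a set $\mathcal X$ of trajectories, a *single-robot planner of quality* $\eta\in(0,1]$ returns $\mathrm{Plan}_i(\mathcal X)\in\mathcal U_i$ such that
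$$J(\mathrm{Plan}_i(\mathcal X)\,|\,\mathcal X)\ge\eta\max_{e\in\mathcal U_i}J(e|\mathcal X).$$

> **Algorithm 1.** Given $\alpha\ge1$, set $m=\lceil\alpha^{1/3}\rceil$ and $D=2m^2$.
>
> 1. Each robot $i$ computes $c_{i,l}=\mathrm{Plan}_i(\{c_{i,1},\dots,c_{i,l-1}\})$ for $l=1,\dots,m$. These trajectories form its *menu* $\mathcal C_i$. Let $q_i=J(\mathcal C_i)$.
> 2. The robots order themselves by non-decreasing $q_i$.
> 3. Sets $\mathcal X_1,\dots,\mathcal X_D$, called *drafts* and initially empty, are passed along this order. On receiving them, robot $i$ does the following.
>    - It computes $v_{i,j}=\mathrm{Plan}_i(\mathcal X_j)$ and the gain $w_{i,j}=J(v_{i,j}|\mathcal X_j)$ for every $j$.
>    - It inserts $v_{i,j}$ into $\mathcal X_j$, one draft at a time, in order of non-increasing gain.
>    - It stops after the first insertion at which it has entered $m$ drafts or its gains sum to at least $q_i$. Let $\mathcal D_i$ be the set of drafts it entered.
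> 4. At execution time, each robot tosses a private fair coin. On heads it follows $c_{i,l}$ for a uniformly random $l\in[m]$. On tails it follows $v_{i,j}$ for a uniformly random $j\in\mathcal D_i$.

Steps 1–3 use no randomness, and the attacker may read all their messages.

### B. Intuition behind Algorithm 1

In Step 1, a robot coordinates with copies of itself. If its menu exhausts its useful options, sampling from the menu loses a factor $O(m)$. The difficult case is a large number of survivors, each of which has a little to offer outside its menu.

The drafts coordinate such robots. The danger is that robots which are later removed fill the drafts and discourage the others from useful trajectories. Two rules limit this. A robot can claim only about $q_i$ in total, and weaker robots choose before stronger ones.

## IV. Performance Guarantees

### A. The price of jamming

**Theorem 1 (Price of jamming).** *There is an absolute constant $C$ with the following properties.*

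1. *(Achievability) For every $\alpha\ge2$ and every instance satisfying Assumption 1, some independent policy satisfies (1) with*
$$\gamma=C\alpha^{1/4}\log^3\alpha .$$
2. *(Impossibility) For every sufficiently large $\alpha$, there is an instance satisfying Assumption 1 in which $J^\circ>0$ and*
$$J^\star\le C\,\frac{\log^{3/4}\alpha}{\alpha^{1/4}}\,J^\circ .$$

*a) Scope of achievability:* A single policy competes with the re-planned optimum of every attack, and not only with that of the worst attack. The policy is not claimed to be efficiently computable.

*b) Scope of impossibility:* Part 2 allows unlimited computation, unlimited communication before the attack, and shared secret randomness. It holds even against the smaller benchmark $J^\circ$.

### B. Performance analysis for Algorithm 1

**Theorem 2 (Performance of Algorithm 1).** *Let Assumption 1 hold, and let the planner have quality $\eta$.*

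1. *(Approximation) For every $\mathcal A\subseteq\mathcal V$,*
$$\mathbb E J(u_{\mathcal V\setminus\mathcal A})\ge\frac{\eta\,\mathrm{OPT}(\mathcal V\setminus\mathcal A)}{4m+6+2|\mathcal A|/m^2}.$$
*In particular, (1) holds with $\gamma=(6\lceil\alpha^{1/3}\rceil+6)/\eta$.*
2. *(Computation and communication) Each robot makes $m+2m^2$ planner calls, announces one number, adds at most $m$ entries to the drafts, and hands the drafts on at most once.*

If each hand-off counts as one round, as in [1], then Algorithm 1 takes at most $3|\mathcal V|$ rounds. On a multi-hop network a hand-off may have to be relayed, since the order is prescribed.

For the next result, recall that the *curvature* of $J$ is $1-\min_e J(e|\mathcal U\setminus\{e\})/J(e)$.

**Theorem 3 (Limit of efficient algorithms).** *Let $\alpha\ge2$, $N\ge1$ and $\kappa\in[0,1]$. Put*
$$L=\lceil\log_2(N\alpha)\rceil,\qquad g=\lfloor(\alpha/(6L))^{1/3}\rfloor,$$
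*and suppose $g\ge2$. Consider a randomized algorithm that accesses $J$ only through at most $N$ evaluations and outputs a policy. There is an instance satisfying Assumption 1, with at most $2\alpha$ robots, $g$ trajectories per robot and curvature $\kappa$, such that:*

1. *some open-loop plan guarantees $J^\star=J^\circ>0$ against every attack;*
2. *against some fixed attack, the algorithm's expected value is at most $(1-\kappa+3\kappa/g)J^\star$.*

*a) Optimality of Algorithm 1:* Take $\kappa=1$ and $N$ polynomial in the size of the instance. Then every algorithm loses a factor $\Omega((\alpha/\log\alpha)^{1/3})$. An exact single-robot planner does not help, because one call to it can be simulated by $g+1$ evaluations.

*b) Role of curvature:* For fixed $\kappa$ and growing $\alpha$, the term $1-\kappa$ in the guarantee of [1] cannot be improved by a constant with polynomially many evaluations.

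**Summary of theoretical results.** Under Assumption 1, the worst-case loss factors are as follows.

| Policies | Achievable | Unavoidable |
|---|---|---|
| All | $O(\alpha^{1/4}\log^3\alpha)$ | $\Omega(\alpha^{1/4}/\log^{3/4}\alpha)$ |
| Found with polynomially many evaluations | $O(\alpha^{1/3})$ | $\Omega(\alpha^{1/3}/\log^{1/3}\alpha)$ |
| Open-loop (Section V) | not studied here | $\Omega(\alpha^{1/2})$ |

## V. Application: Multi-Target Tracking with Mobile Robots

### A. Open-loop plans against local feedback

Let $k=\lfloor\sqrt\alpha\rfloor\ge1$. Consider $k$ static targets with independent standard Gaussian scalar states, and $\alpha+k$ robots. Each robot can travel to any one target and measure it once, with Gaussian noise of variance $\sigma^2\le1/k$. If $n_a$ trajectories visit target $a$, the mutual information is
$$J=\tfrac12\textstyle\sum_{a}\ln(1+n_a/\sigma^2).$$

**Proposition 1.** *In this instance, every open-loop plan has worst-case value at most $J^\star/(0.3\lfloor\sqrt\alpha\rfloor)$.*

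No open-loop algorithm can therefore match Theorem 2, whatever its running time.

### B. Switching in repeated missions

In the hardware experiment of [1], the resilient robots alternate between targets. Switching can replace secrecy in general. Suppose the same mission is repeated $M$ times, one attack lasts throughout, and the team is scored by its average value.

**Corollary 1.** *Let a policy satisfy (1), let $\delta\in(0,1)$, and draw from the policy*
$$M\ge8\gamma\ln\big((|\mathcal V|+1)^\alpha/\delta\big)$$
*plans independently. With probability at least $1-\delta$, their average value is at least $\mathrm{OPT}(\mathcal V\setminus\mathcal A)/(2\gamma)$ for all $|\mathcal A|\le\alpha$ simultaneously.*

This schedule may be shown to the attacker in full.

## VI. Concluding Remarks & Future Work

For submodular objectives and an attacker who cannot predict the robots' coins, the worst-case cost of not re-planning is $\alpha^{1/4}$. It becomes $\alpha^{1/3}$ when the objective may be evaluated only polynomially often. Both statements hold up to logarithmic factors.

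The hard instances of Theorems 1 and 3 are built from matroid rank functions. We have not shown that the instance of Theorem 1 arises from a Gaussian model. Likewise, Theorem 3 does not cover algorithms that inspect the sensing matrices. Whether explicit Kalman models admit smaller exponents is open, as are the exact logarithmic factors.

## Appendix A: Preliminary Lemmas and Definitions

Under Assumption 1, $J(\mathcal Y|\mathcal X)$ is non-increasing in $\mathcal X$ and subadditive in $\mathcal Y$. We also use two standard results.

*Chernoff bounds.* Let $Z$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$, and $\Pr[Z\ge z]\le2^{-z}$ for $z\ge6\mu$. These bounds also hold for sampling without replacement [22].

*Rado's theorem* [23]. A *matroid rank function* is an integer-valued, non-decreasing, submodular function $f$ with $f(\emptyset)=0$ and increments at most one. Suppose such an $f$ satisfies $f(\bigcup_{i\in\mathcal T'}\mathcal U_i)\ge|\mathcal T'|$ for all $\mathcal T'\subseteq\mathcal T$. Then some plan for $\mathcal T$ has value $|\mathcal T|$.

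**Lemma 1.** *Let $u$ be an independent policy and $\mathcal S\subseteq\mathcal V$. Put $R=\mathbb EJ(u_{\mathcal S})$ and $\phi(e)=\mathbb EJ(e|u_{\mathcal S})$.*

(a) *$J(\mathcal Y)\le R+\sum_{e\in\mathcal Y}\phi(e)$ for every $\mathcal Y\subseteq\mathcal U$.*

(b) *$\sum_{i\in\mathcal S}\sum_{e\in\mathcal U_i}\Pr[u_i=e]\,\phi(e)\le R$.*

(c) *Let $u'$ be any random plan for $\mathcal T\subseteq\mathcal S$ with $\Pr[u_i'=e]\le K\Pr[u_i=e]$ for all $i\in\mathcal T$ and all $e$. Then $\mathbb EJ(u'_{\mathcal T})\le(1+K)R$.*

*Proof.* For (a), take expectations in $J(\mathcal Y)\le J(u_{\mathcal S})+\sum_{e\in\mathcal Y}J(e|u_{\mathcal S})$.

For (b), order $\mathcal S$, let $u_{<i}$ be the trajectories of the robots before $i$, and let $\tilde u$ be an independent copy of $u$. The term of robot $i$ is
$$\mathbb EJ(\tilde u_i|u_{\mathcal S})\le\mathbb EJ(\tilde u_i|u_{<i})=\mathbb EJ(u_i|u_{<i}).$$
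The right-hand sides sum to $R$.

For (c), apply (a) to $\mathcal Y=u'_{\mathcal T}$, take expectations, and use (b). ∎

**Lemma 2.** *Let $\mathcal C$ consist of $c_l=\mathrm{Plan}_i(\mathcal X\cup\{c_1,\dots,c_{l-1}\})$ for $l\in[m]$. Then every $e\in\mathcal U_i$ satisfies*
$$J(e|\mathcal X)\le J(\mathcal C|\mathcal X)/\eta,\qquad J(e|\mathcal X\cup\mathcal C)\le J(\mathcal C|\mathcal X)/(\eta m).$$

*Proof.* The $m$ successive gains are non-negative and sum to $J(\mathcal C|\mathcal X)$. The first is at least $\eta J(e|\mathcal X)$, and each is at least $\eta J(e|\mathcal X\cup\mathcal C)$. ∎

**Lemma 3.** *Let $\mathcal X_1^-\subseteq\mathcal X_1^+\subseteq\mathcal X_2^-\subseteq\dots\subseteq\mathcal X_h^+$. For any sets $\mathcal C_1,\dots,\mathcal C_h$,*
$$J(\mathcal C_1\cup\dots\cup\mathcal C_h\,|\,\mathcal X_1^-)\ge\sum_{l=1}^h\big[J(\mathcal C_l|\mathcal X_l^-)-J(\mathcal C_l|\mathcal X_l^+)\big].$$

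*Proof.* The case $h=1$ is immediate. For $h>1$, put $\mathcal Z=\mathcal C_2\cup\dots\cup\mathcal C_h$. The left-hand side equals $J(\mathcal C_1|\mathcal X_1^-)+J(\mathcal Z|\mathcal X_1^-\cup\mathcal C_1)$, and
$$J(\mathcal Z|\mathcal X_1^-\cup\mathcal C_1)\ge J(\mathcal Z|\mathcal X_1^+\cup\mathcal C_1)\ge J(\mathcal Z|\mathcal X_1^+)-J(\mathcal C_1|\mathcal X_1^+).$$
Since $J(\mathcal Z|\mathcal X_1^+)\ge J(\mathcal Z|\mathcal X_2^-)$, induction finishes the proof. ∎

## Appendix B: Proof of Theorem 1, Part 1

We first treat survivors whose contributions have a common size. We then combine the sizes, and finally remove the dependence on the number of robots.

### A. One scale

Call a set $\mathcal T$ of robots *$\theta$-rich* if it has a plan $o$, called a *witness*, with $J(o_{\mathcal T'})\ge\theta|\mathcal T'|$ for all $\mathcal T'\subseteq\mathcal T$. Subsets of $\theta$-rich sets are $\theta$-rich.

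**Lemma 4.** *Consider at most $n$ robots, and let $m=\max\{8,\lceil n^{1/4}\rceil\}$. For every $\theta>0$ and $k\in[n]$, there is an independent policy $u$ such that every $\theta$-rich set $\mathcal T$ of $k$ robots satisfies*
$$\mathbb EJ(u_{\mathcal T})\ge\frac{\theta k}{80m}.$$

*Proof.* Scale $J$ so that $\theta=1$. Let $\mathcal C_i(\mathcal X)$ be the menu of Lemma 2, computed with an exact planner. We view it as a list of $m$ entries when sampling from it.

*Construction.* Start with $D=\lceil16n/(mk)\rceil$ empty drafts $\mathcal X_1,\dots,\mathcal X_D$, and with all robots ungrouped. Look for a rich set $\mathcal G$ of ungrouped robots, an index $j$, and a set $\mathcal Y\subseteq\mathcal U$ such that
$$|\mathcal G|\ge\frac k8,\qquad J(\mathcal Y)\le\frac k{8m}, \tag{2}$$
$$J(\mathcal C_i(\mathcal X_j)|\mathcal X_j)-J(\mathcal C_i(\mathcal X_j)|\mathcal X_j\cup\mathcal Y)\ge\frac m8\quad\text{for all }i\in\mathcal G. \tag{3}$$
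If they exist, declare $\mathcal G$ a *group* of draft $j$. Each $i\in\mathcal G$ stores the menu $\mathcal C_i=\mathcal C_i(\mathcal X_j)$ and its trajectory in a fixed witness for $\mathcal G$. Then add $\mathcal Y$ to $\mathcal X_j$. Repeat until no further group can be formed.

There are at most $8n/k$ groups. By (2), the final drafts therefore satisfy
$$\frac1D\sum_jJ(\mathcal X_j)\le\frac n{mD}\le\frac k{16}. \tag{4}$$

The policy is as follows. A grouped robot follows its witness trajectory with probability $1/2$, and otherwise a uniformly random entry of its stored menu. An ungrouped robot picks a uniformly random final draft $j$ and follows a uniformly random entry of $\mathcal C_{i,j}=\mathcal C_i(\mathcal X_j)$.

Fix a rich set $\mathcal T$ of size $k$ with witness $o$. Define $R$ and $\phi$ as in Lemma 1, with $\mathcal S=\mathcal T$. We may assume $R\le k/(32m)$, since otherwise we are done.

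*Most of $\mathcal T$ is grouped.* Suppose the set $\mathcal T_0$ of ungrouped robots in $\mathcal T$ has size at least $k/2$. Draw $j$ uniformly and, independently, $\mathcal Y=u_{\mathcal T}$. Lemma 1(b) gives $\mathbb E\sum_{i\in\mathcal T_0}J(\mathcal C_{i,j}|\mathcal Y)\le mR$. Together with (4), this shows that some outcome $(j,\mathcal Y)$ satisfies
$$J(\mathcal X_j)+mJ(\mathcal Y)+\sum_{i\in\mathcal T_0}J(\mathcal C_{i,j}|\mathcal Y)\le\frac k{16}+2mR\le\frac k8. \tag{5}$$

Let $\mathcal T_1$ contain the robots of $\mathcal T_0$ with $J(\mathcal C_{i,j}|\mathcal X_j)<m/4$. By richness, Lemma 2 and (5),
$$|\mathcal T_1|\le J(o_{\mathcal T_1})\le J(\mathcal X_j)+J(\mathcal Y)+\sum_{i\in\mathcal T_1}\big[J(\mathcal C_{i,j}|\mathcal Y)+J(o_i|\mathcal X_j\cup\mathcal C_{i,j})\big]\le\frac k8+\frac{|\mathcal T_1|}4.$$
Thus $|\mathcal T_1|\le k/6$. Also by (5), at most $k/m\le k/8$ robots of $\mathcal T_0$ have $J(\mathcal C_{i,j}|\mathcal Y)>m/8$.

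The other robots of $\mathcal T_0$ form a rich set of size at least $k/2-k/6-k/8>k/8$, and each of them satisfies (3). Since (5) gives $J(\mathcal Y)\le k/(8m)$, they could form another group. This contradicts termination.

*The set $\mathcal T$ meets many groups.* For a grouped $i\in\mathcal T$, let $P_i$ be the sum of $\phi$ over the $m$ entries of $\mathcal C_i$. Lemma 1(b) gives $\sum_iP_i\le2mR$. Hence at most $32R\le k/8$ of these robots have $P_i>m/16$. So the set $\mathcal T_2$ of grouped robots in $\mathcal T$ with $P_i\le m/16$ has size at least $k/4$.

For any group $\mathcal G$, apply Lemma 1(c) with $K=2$ to its witness, restricted to $\mathcal T\cap\mathcal G$. This gives $|\mathcal T\cap\mathcal G|\le3R$. Therefore $R>0$, and $\mathcal T_2$ meets at least $k/(12R)$ groups.

*Conclusion.* Suppose first that $16n\le mk$. There are then at most $m/2$ groups, so $R\ge k/(6m)$.

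Otherwise $D\le32n/(mk)$. Some draft has $h\ge k/(12RD)$ groups that meet $\mathcal T_2$. Choose one robot of $\mathcal T_2$ from each of them, and let $\mathcal Z$ be the union of their stored menus. Apply Lemma 3 to the states of this draft just before and just after each of these groups was formed. With (3) and Lemma 1(a), we obtain
$$\frac{hm}8\le J(\mathcal Z)\le R+\frac{hm}{16}.$$
Thus $R\ge hm/16$. Since $n\le m^4$,
$$R^2\ge\frac{km}{192D}\ge\frac{k^2m^2}{6144\,n}\ge\frac{k^2}{6144\,m^2}.$$
Hence $R\ge k/(80m)$. ∎

### B. All scales

**Lemma 5.** *Consider at most $n$ robots, where $n\ge2$. Let $m$ be as in Lemma 4, and put $\Lambda=\lfloor\log_2n\rfloor+1$ and $\Gamma(n)=960\,m\Lambda^3$. Some independent policy satisfies $\mathbb EJ(u_{\mathcal S})\ge\mathrm{OPT}(\mathcal S)/\Gamma(n)$ for every set $\mathcal S$ of robots.*

*Proof.* Let $b_i=\mathrm{OPT}(\{i\})$. With probability $1/2$, robot $i$ follows a trajectory of value $b_i$. Otherwise it picks uniformly a pair $(\theta,k)$ of integer powers of two with $b_i/n\le\theta\le b_i$ and $1\le k\le n$. It then acts as in the policy of Lemma 4 for that pair. There are at most $\Lambda^2$ such pairs. A robot with $b_i=0$ acts arbitrarily.

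Fix $\mathcal S$ with $\mathrm{OPT}(\mathcal S)>0$, an optimal plan $o$ for it, and an order on $\mathcal S$. The gains $a_i=J(o_i|o_{<i})$ sum to $\mathrm{OPT}(\mathcal S)$. By submodularity, $J(o_{\mathcal T})\ge\sum_{i\in\mathcal T}a_i$ for all $\mathcal T\subseteq\mathcal S$.

Since $\sum_{l\le n}1/l\le\Lambda$, there is an $l$ for which the $l$-th largest gain is at least $\mathrm{OPT}(\mathcal S)/(l\Lambda)$. Round $l$ and this gain down to powers of two, $k$ and $\theta$ respectively. The $k$ robots with the largest gains form a $\theta$-rich set $\mathcal T$, each of them has $b_i\ge\theta$, and
$$\theta k\ge\mathrm{OPT}(\mathcal S)/(4\Lambda).$$

If some $i\in\mathcal T$ has $b_i>n\theta$, then $\mathbb EJ(u_{\mathcal S})\ge b_i/2\ge\theta k/2$. Otherwise every robot of $\mathcal T$ picks $(\theta,k)$ with probability at least $1/(2\Lambda^2)$. Lemmas 1(c) and 4 then give
$$\mathbb EJ(u_{\mathcal S})\ge\frac{\theta k}{80m(1+2\Lambda^2)}.$$
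In both cases the claim follows. ∎

### C. From the team size to the number of attacks

Put $\Gamma=\Gamma(2\alpha)$. Fix any distribution of attacks $\mathcal A$ with $|\mathcal A|\le\alpha$, and write $\mathcal S=\mathcal V\setminus\mathcal A$. Let $\mathcal V_2$ contain the robots that are removed with probability above $1/2$, and let $\mathcal V_1=\mathcal V\setminus\mathcal V_2$. Then $|\mathcal V_2|\le2\alpha$.

Let $\mathcal V_1$ follow a plan $o$ that is optimal for $\mathcal V_1$, and let $\mathcal V_2$ follow the policy of Lemma 5. Then $\mathbb EJ(u_{\mathcal S})\ge\mathbb E\,\mathrm{OPT}(\mathcal S\cap\mathcal V_2)/\Gamma$. Moreover,
$$\mathbb EJ(u_{\mathcal S})\ge\sum_{i\in\mathcal V_1}\Pr[i\in\mathcal S]\,J(o_i|o_{<i})\ge\tfrac12\mathrm{OPT}(\mathcal V_1).$$
Since $\mathrm{OPT}(\mathcal S)\le\mathrm{OPT}(\mathcal V_1)+\mathrm{OPT}(\mathcal S\cap\mathcal V_2)$, we obtain
$$\mathbb E\big[(\Gamma+2)J(u_{\mathcal S})-\mathrm{OPT}(\mathcal S)\big]\ge0.$$

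Consider the finite zero-sum game between plans and attacks whose payoff is the expression in brackets. We have shown that every mixed attack has a response with non-negative payoff. By the minimax theorem, some policy satisfies (1) with $\gamma=\Gamma+2$.

By Lemma 1(c) with $K=1$, the independent policy with the same marginals satisfies (1) with $\gamma=2\Gamma+4=O(\alpha^{1/4}\log^3\alpha)$. ∎

## Appendix C: Proof of Theorem 1, Part 2

Each robot will have $g$ trajectories. For each of many possible survivor sets, one trajectory per survivor will be useful, while all the others together will have little value. The useful trajectory will depend on the survivor set. To fit this structure into about $g^4$ robots, we first build a squad of $g$ robots whose $g^2$ trajectories have rank only $O(g\log g)$.

Let $g$ be a sufficiently large integer, and put $r=\lceil2\log_2g\rceil$.

### A. One squad

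Choose sets $\mathcal Z_1,\dots,\mathcal Z_g\subseteq[g]$ such that:

(i) $|\mathcal Z_a\setminus\mathcal Z_{a'}|\ge g/8$ whenever $a\ne a'$;

(ii) any $r$ of the sets have fewer than $r$ common elements.

Independent uniformly random subsets violate (i) with probability at most $g^2e^{-g/32}$. They violate (ii) with probability at most $\binom gr^22^{-r^2}\le1/(r!)^2$. So such sets exist.

A *squad* has robots $i\in[g]$, and robot $i$ has trajectories $(i,a)$ for $a\in[g]$. Put
$$\mathcal F_a=\{(i,a'):i\in\mathcal Z_a,\ a'\ne a\},\qquad\mathcal F_{\mathcal I}=\bigcap_{a\in\mathcal I}\mathcal F_a,$$
where $\mathcal I\subseteq[g]$ and $\mathcal F_\emptyset=[g]^2$. For $\mathcal X\subseteq[g]^2$, define
$$\psi(\mathcal X,\mathcal I)=(3r-|\mathcal I|)g+|\mathcal X\setminus\mathcal F_{\mathcal I}|,\qquad\rho(\mathcal X)=\min\Big\{|\mathcal X|,\ \min_{|\mathcal I|\le r}\psi(\mathcal X,\mathcal I)\Big\}.$$

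**Lemma 6.** *The function $\rho$ is a matroid rank function. For all $\mathcal X$ and $a$,*
$$\min\{|\mathcal X|,g\}\le\rho(\mathcal X)\le3rg,\qquad\rho(\mathcal X|\mathcal F_a)=\min\{|\mathcal X\setminus\mathcal F_a|,g\}.$$

*Proof.* By its definition, $\rho$ is integer-valued and non-decreasing, vanishes on $\emptyset$, has increments at most one, and obeys the two stated inequalities.

We prove submodularity for a pair $\mathcal X,\mathcal Y$. If $\rho(\mathcal Y)=|\mathcal Y|$, add the inequalities $\rho(\mathcal X\cup\mathcal Y)\le\rho(\mathcal X)+|\mathcal Y\setminus\mathcal X|$ and $\rho(\mathcal X\cap\mathcal Y)\le|\mathcal X\cap\mathcal Y|$. The case $\rho(\mathcal X)=|\mathcal X|$ is symmetric.

Otherwise, let $\mathcal I$ and $\mathcal I'$ attain the minima for $\mathcal X$ and $\mathcal Y$. We claim that
$$\psi(\mathcal X,\mathcal I)+\psi(\mathcal Y,\mathcal I')\ge\psi(\mathcal X\cup\mathcal Y,\mathcal I\cap\mathcal I')+\psi(\mathcal X\cap\mathcal Y,\mathcal I\cup\mathcal I'). \tag{6}$$
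The terms $(3r-|\cdot|)g$ have equal sums on the two sides. An element outside $\mathcal F_{\mathcal I\cap\mathcal I'}$ lies outside all four sets $\mathcal F$, so it is counted equally often on both sides. An element of $\mathcal F_{\mathcal I\cap\mathcal I'}$ is counted at most once on the right, and only if it lies in $\mathcal X\cap\mathcal Y$ and outside $\mathcal F_{\mathcal I}$ or $\mathcal F_{\mathcal I'}$. It is then also counted on the left. This proves (6).

Now let $r<|\mathcal I''|\le2r$. Property (ii) gives $|\mathcal F_{\mathcal I''}|\le rg$. Hence $\psi(\mathcal W,\mathcal I'')\ge rg+|\mathcal W\setminus\mathcal F_{\mathcal I''}|\ge|\mathcal W|\ge\rho(\mathcal W)$ for every $\mathcal W$. So the right-hand side of (6) is always at least $\rho(\mathcal X\cup\mathcal Y)+\rho(\mathcal X\cap\mathcal Y)$.

Finally, (i) gives $|\mathcal F_a\setminus\mathcal F_{a'}|\ge g(g-1)/8\ge3rg$ for $a'\ne a$. The minimum defining $\rho(\mathcal F_a\cup\mathcal X)$ is therefore attained at $\mathcal I=\emptyset$ or $\mathcal I=\{a\}$. Its value is $(3r-1)g+\min\{|\mathcal X\setminus\mathcal F_a|,g\}$, which gives the stated identity. ∎

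### B. The team

Set
$$\tau=384rg^2,\qquad\lambda=\lceil2\ln(4g\tau)\rceil,\qquad k=3r\lambda g^2,\qquad d=8k/g.$$
Take $2d\tau$ disjoint squads. The number of robots is
$$n=2gd\tau=16k\tau=O(g^4\log^3g).$$

Give each squad $s$ labels $\ell_1(s),\dots,\ell_g(s)\in[\tau]$. A *scenario* is a pair $(a,\ell)\in[g]\times[\tau]$. It *uses* squad $s$ if $\ell_a(s)=\ell$. For a set $\mathcal K$ of scenarios, let $\deg_{\mathcal K}(s)$ be the number of them that use $s$. We choose the labels so that:

(iii) every scenario uses at least $d$ squads;

(iv) $\sum_s(\deg_{\mathcal K}(s)-1)^+\le\lambda|\mathcal K|$ whenever $|\mathcal K|\le2g$.

To see that this is possible, draw the labels independently and uniformly. Property (iii) fails with probability at most $g\tau e^{-d/4}\le g\tau e^{-\lambda}\le1/16$.

For (iv), fix $\mathcal K$ and put $p=|\mathcal K|/\tau\le1/4$. Each degree is a sum of independent indicators of total mean $p$, so $\Pr[\deg_{\mathcal K}(s)\ge l]\le p^l/l!$. Hence
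$$\mathbb E\,e^{(\deg_{\mathcal K}(s)-1)^+}\le1+\sum_{l\ge2}\frac{e^{l-1}p^l}{l!}\le1+2p^2.$$
The squads are independent. By Markov's inequality, $\mathcal K$ violates (iv) with probability at most
$$\exp(4d\tau p^2-\lambda|\mathcal K|)\le\exp(-\lambda|\mathcal K|/2),$$
where we used $|\mathcal K|\le2g$ and $8dg/\tau=\lambda/2$. Summing over $\mathcal K$ gives at most $\sum_{l\ge1}(g\tau e^{-\lambda/2})^l\le1/3$. So suitable labels exist.

### C. The objective

Let $f$ be the sum of the functions $\rho$ of all squads. For a scenario $j=(a,\ell)$, let $\mathcal B_j$ be the union of the copies of $\mathcal F_a$ in the squads that $j$ uses. Write $\mathcal B_{\mathcal K}=\bigcup_{j\in\mathcal K}\mathcal B_j$, and define
$$h(\mathcal X,\mathcal K)=f(\mathcal X\cup\mathcal B_{\mathcal K})+\sum_{j\in\mathcal K}\Big(\frac{2k}g-f(\mathcal B_j)\Big),\qquad J(\mathcal X)=\min\Big\{k,\ \min_{|\mathcal K|\le g}h(\mathcal X,\mathcal K)\Big\}.$$

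Squad $s$ contributes at most $3rg(\deg_{\mathcal K}(s)-1)^+$ to $\sum_{j\in\mathcal K}f(\mathcal B_j)-f(\mathcal B_{\mathcal K})$. Since $3rg\lambda=k/g$, property (iv) gives
$$h(\mathcal X,\mathcal K)\ge f(\mathcal X|\mathcal B_{\mathcal K})+\frac kg|\mathcal K|\qquad\text{for }|\mathcal K|\le2g. \tag{7}$$

*The function $J$ is a matroid rank function.* It is integer-valued and non-decreasing, and its increments are at most one. By (7), $J(\emptyset)=0$. Also by (7), $h(\mathcal X,\mathcal K)\ge k$ when $g<|\mathcal K|\le2g$. Thus $J(\mathcal X)\le h(\mathcal X,\mathcal K)$ for all $|\mathcal K|\le2g$.

If $J(\mathcal X)=k$ or $J(\mathcal Y)=k$, the submodular inequality for $\mathcal X,\mathcal Y$ follows from monotonicity. Otherwise, take minimizers $\mathcal K$ and $\mathcal K'$. Since $f$ is non-decreasing and submodular,
$$h(\mathcal X,\mathcal K)+h(\mathcal Y,\mathcal K')\ge h(\mathcal X\cup\mathcal Y,\mathcal K\cup\mathcal K')+h(\mathcal X\cap\mathcal Y,\mathcal K\cap\mathcal K')\ge J(\mathcal X\cup\mathcal Y)+J(\mathcal X\cap\mathcal Y).$$

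*Any $k$ robots can collect $k$ by re-planning.* Let $\mathcal T$ contain at most $k$ robots, and let $\mathcal X$ be the set of all their trajectories. Fix $|\mathcal K|\le g$.

By Lemma 6, a squad of degree at most one contributes to $f(\mathcal X|\mathcal B_{\mathcal K})$ at least the number of its robots in $\mathcal T$. For degree one, this uses that $(i,a)\notin\mathcal F_a$ for every $i$. By (iv), the squads of larger degree contain at most $g\lambda|\mathcal K|\le(k/g)|\mathcal K|$ robots in total.

So (7) gives $h(\mathcal X,\mathcal K)\ge|\mathcal T|$, and hence $J(\mathcal X)\ge|\mathcal T|$. By Rado's theorem, every set of $k$ robots has $\mathrm{OPT}=k$.

*Every policy fails in some scenario.* For $j=(a,\ell)$, let $\mathcal S_j$ be the union of the copies of $\mathcal Z_a$ in the squads that $j$ uses. By (i) and (iii), $|\mathcal S_j|\ge dg/8=k$.

Given a plan $u$, let $N_j$ count the robots of $\mathcal S_j$ whose trajectory has index $a$. The trajectories of all other robots of $\mathcal S_j$ lie in $\mathcal B_j$. Hence
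$$J(u_{\mathcal S_j})\le h(u_{\mathcal S_j},\{j\})\le2k/g+N_j.$$
A robot of squad $s$ that uses index $a$ can be counted only in the scenario $(a,\ell_a(s))$. Thus $\sum_jN_j\le n$.

For any policy, some scenario $j$ therefore has $\mathbb EN_j\le n/(g\tau)=16k/g$. An attack that leaves only $k$ robots of $\mathcal S_j$ reduces the expected value to at most $18k/g$.

### D. Choice of parameters

Given a large $\alpha$, take the largest $g$ with $n\le\alpha$. Then $g=\Omega(\alpha^{1/4}/\log^{3/4}\alpha)$.

Add $\alpha+k-n$ robots with one trajectory each, and give value $k$ to every set that contains one of these trajectories. Assumption 1 is preserved, because the new objective is the minimum of $k$ and the sum of $J$ with a non-negative modular function.

Every attack leaves either an added robot or $k$ original robots, so $J^\circ=k$. The attack described above removes exactly $\alpha$ robots, so $J^\star\le18k/g$. ∎

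## Appendix D: Proof of Theorem 2

Part 2 follows by inspection of Algorithm 1. For Part 1, fix $\mathcal A$, put $\mathcal S=\mathcal V\setminus\mathcal A$, and let $o$ be an optimal plan for $\mathcal S$. Define $R$ and $\phi$ as in Lemma 1, and put
$$P_i=\sum_{l=1}^m\phi(c_{i,l}),\qquad P=\sum_{i\in\mathcal S}P_i,\qquad Q=\sum_{i\in\mathcal S}\sum_{j\in\mathcal D_i}\phi(v_{i,j}).$$
Since $|\mathcal D_i|\le m$, Lemma 1(b) gives
$$P+Q\le2mR. \tag{8}$$

Let $g_i=\sum_{j\in\mathcal D_i}w_{i,j}$. If robot $i$ stops with $g_i<q_i$, then it has collected its $m$ largest gains. Also, Lemma 2 shows that each gain is at most $q_i/\eta$. Hence
$$\min\Big\{q_i,\ \frac mD\sum_jw_{i,j}\Big\}\le g_i\le\frac{2q_i}\eta. \tag{9}$$

Call a robot, removed or not, *light* if $q_i\le2R$, and *heavy* otherwise. The light robots form a prefix of the order. From now on, $\mathcal X_j$ denotes draft $j$ at the end of this prefix.

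Let $\mathcal C=\bigcup_{i\in\mathcal S}\mathcal C_i$. By Lemma 1(a), $J(\mathcal C)\le R+P$. So for every $j$,
$$\mathrm{OPT}(\mathcal S)\le R+P+J(\mathcal X_j)+\sum_{i\in\mathcal S}J(o_i|\mathcal C\cup\mathcal X_j). \tag{10}$$
We average (10) over $j$ and bound its terms.

*Heavy survivors.* Lemma 1(a) gives $q_i\le R+P_i$, so a heavy survivor has $q_i\le2P_i$. By Lemma 2, the heavy survivors contribute at most $2P/(\eta m)$ to the sum in (10).

*Light survivors.* The draft that a light robot $i$ received is contained in $\mathcal X_j$. Hence
$$J(o_i|\mathcal C\cup\mathcal X_j)\le\min\{q_i/m,\ w_{i,j}\}/\eta.$$
By (9), the average over $j$ is at most $g_i/(\eta m)$. Let $G$ be the sum of $g_i$ over the light survivors. These robots contribute at most $G/(\eta m)$.

*Drafts.* The value of a draft is the sum of the gains of its entries. By (9),
$$\sum_jJ(\mathcal X_j)\le G+4|\mathcal A|R/\eta.$$

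To bound $G$, let $\mathcal Y_j$ contain the survivors' entries in $\mathcal X_j$. Deleting the other entries can only increase the survivors' gains. Together with Lemma 1(a), this gives
$$G\le\sum_jJ(\mathcal Y_j)\le DR+Q.$$

*Conclusion.* Substitute these bounds into the average of (10), and use $\eta\le1$ and $D=2m^2$:
$$\eta\,\mathrm{OPT}(\mathcal S)\le\Big(2m+2+\frac{2|\mathcal A|}{m^2}\Big)R+\Big(1+\frac2m\Big)P+\Big(\frac1m+\frac1D\Big)Q.$$
By (8), the last two terms total at most $(1+2/m)\,2mR=(2m+4)R$. This proves the first claim. The second follows because $\alpha\le m^3$. ∎

## Appendix E: Proof of Theorem 3

Put $\beta=gL$ and $k=g^2L\le\alpha$. Take $\alpha+k$ robots with $g$ trajectories each. Draw a uniformly random set $\mathcal H$ of $k$ robots and, independently, a uniformly random plan $o$. Let $\mathcal B$ contain all trajectories of the robots $i\in\mathcal H$ other than $o_i$. Define
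$$f(\mathcal X)=\min\big\{k,\ |\mathcal X\setminus\mathcal B|+\min\{\beta,|\mathcal X\cap\mathcal B|\}\big\},\qquad J(\mathcal X)=(1-\kappa)|\mathcal X|+\kappa f(\mathcal X).$$
Then $J$ satisfies Assumption 1. Its curvature is $\kappa$, because $f(e)=1$ and $f(\mathcal U\setminus\{e\})=k$ for every $e$.

Any $k$ robots following $o$ collect $k$, and no $k$ robots can collect more. Hence $J^\star=J^\circ=k$, which proves the first claim.

*Evaluations rarely reveal anything.* Let $f_0(\mathcal X)=\min\{k,|\mathcal X|\}$. Fix $\mathcal X$ and a subset $\mathcal X'\subseteq\mathcal X$ of size $f_0(\mathcal X)$. If $|\mathcal X'\cap\mathcal B|\le\beta$, then $f(\mathcal X)=f_0(\mathcal X)$. Moreover,
$$|\mathcal X'\cap\mathcal B|/g\le\sum_{i\in\mathcal H}|\mathcal X'\cap\mathcal U_i|/g.$$
The right-hand side sums a sample, drawn without replacement, of numbers in $[0,1]$. Its mean is at most $k^2/(\alpha g)=g^3L^2/\alpha\le L/6$. By the Chernoff bound, $\Pr[f(\mathcal X)\ne f_0(\mathcal X)]\le2^{-L}$.

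*The output misses the hidden plan.* Fix the algorithm's coins, and run it with $f_0$ in place of $f$. Its queries and its output policy $u$ are then independent of $(\mathcal H,o)$. The true run differs from this one with probability at most $N2^{-L}\le1/\alpha\le1/g$.

Consider the attack $\mathcal V\setminus\mathcal H$. We have
$$f(u_{\mathcal H})\le\beta+|\{i\in\mathcal H:u_i=o_i\}|,$$
and the right-hand side has mean $2k/g$. Since $f\le k$, the expected value of $f$ in the true run is at most $3k/g$.

Average over the algorithm's coins, and then fix a pair $(\mathcal H,o)$ for which this bound holds. For that instance, the expected value of $J$ is at most $(1-\kappa)k+3\kappa k/g$. ∎

## Appendix F: Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Since $\alpha+k\ge k^2$, an open-loop plan sends at least $k$ robots to one target. The attacker leaves only $k$ of these robots. Using $k\le1/\sigma^2$, their value is
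$$\tfrac12\ln(1+k/\sigma^2)\le\ln(1+1/\sigma^2).$$

Now let every robot choose its target uniformly and independently. Any attack leaves at least $k$ robots, so each target is visited with probability at least $1-1/e$. Hence
$$J^\star\ge(1-1/e)\,\tfrac k2\ln(1+1/\sigma^2)\ge0.3\,k\ln(1+1/\sigma^2).\qquad∎$$

*Proof of Corollary 1.* Fix an attack with $\mathrm{OPT}(\mathcal V\setminus\mathcal A)>0$. Divide the values of the $M$ plans by this optimum. The resulting variables are independent, lie in $[0,1]$, and have mean at least $1/\gamma$. Their average is below $1/(2\gamma)$ with probability at most $e^{-M/(8\gamma)}$. A union bound over the at most $(|\mathcal V|+1)^\alpha$ attacks completes the proof. ∎
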